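# A short convergence proof for the mixed descent method in multimodal traffic equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mixed descent method of Wynter (2001) solves two-class traffic equilibrium problems over compact convex sets when the cost operator is Lipschitz and strongly nested monotone, though possibly not monotone. We give an elementary proof of its convergence theorem. The quadratically regularized gap function splits into two nonnegative terms, and a short step along the search direction shrinks each of them by a fixed factor. The proof uses no derivative of the gap function, classical or generalized, and no theory of closed algorithmic maps. Under the same assumptions, it also gives a linear rate for every symmetric positive definite regularizing matrix.

**Key-words:** multiclass traffic assignment, nested monotonicity, gap function, descent method, linear convergence

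## 1 Introduction

When cars and buses share a network, each class delays the other, and usually not to the same degree. The equilibrium flows then solve a variational inequality whose operator need not be a gradient, or even monotone. Wynter (2001) observed that this operator may still be nested monotone in the sense of Cohen and Chaplais (1988); see also Marcotte and Wynter (2004). In that case each bus flow $x$ induces a unique car equilibrium $r(x)$, and the bus cost $F(x)=t_b(r(x),x)$ is strongly monotone.

The mixed descent method alternates between computing $r(x)$ and taking one step of the descent method of Fukushima (1992) for $F$. That step is an exact line search on the gap function

$$g(x)=\max_{z\in X_b}\Big\{\langle F(x),x-z\rangle-\tfrac12\langle x-z,G(x-z)\rangle\Big\}. \tag{1}$$

Here $X_b$ is the set of feasible bus flows and $G$ is a fixed symmetric positive definite matrix. The search direction is $d=y(x)-x$, where $y(x)$ is the maximizer in (1). The main result of Wynter (2001), Theorem 5.13, is that the iterates converge to an equilibrium from any feasible starting point. It assumes compact convex feasible sets and Lipschitz, strongly nested monotone costs, along with smoothness and symmetry conditions.

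In this paper, we derive that theorem from one inequality, $g(x+sd)\le q\,g(x)$, where the step $s$ and the factor $q<1$ do not depend on $x$. Its proof uses the defining property of a projection and the expansion of a square.

The ingredients are classical. Our upper bound on $g$ is an instance of weak Fenchel duality, whose connection with gap functions is developed by Larsson and Patriksson (1994) and by Altangerel, Boţ and Wanka (2007). One term of the bound is treated as in the method of Frank and Wolfe (1956), and the other as in the contraction argument of Lions and Stampacchia (1967). Regularized gap functions are also used to analyze related schemes by Chen and Mazumdar (2024) and in the preprint *Correcting best responses* (2026). Our contribution is to combine these ingredients by holding one dual vector fixed along the step. We do not know of an earlier convergence proof for the method along these lines.

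Section 2 reviews the existing proofs. Section 3 states the assumptions and eliminates the first class. Section 4 proves the inequality, and Section 5 deduces the convergence theorem. Section 6 concludes.

## 2 Difficulties with the existing convergence proofs

Fukushima's analysis requires $F$ to be continuously differentiable, and the textbook analysis of the projection method requires $y$ to be a contraction. Both properties can fail here, even for affine costs.

For example, take scalar variables $u\in[0,1]$ and $x\in[-1,1]$, with $G=1$ and

$$t_c(u,x)=u-x,\qquad t_b(u,x)=6u+3x+\tfrac12 .$$

The points $(1,-1)$ and $(0,0)$ show that $(t_c,t_b)$ is not monotone. We have $r(x)=\max\{x,0\}$, so $F(x)=3x+6\max\{x,0\}+\frac12$ is strongly monotone. Near the origin $g=F^2/2$, and both $F$ and $g$ have a kink there. Moreover, $y(1)=-1$ and $y(-1)=1$, so the projection iteration cycles.

Wynter (2001) handles the lack of smoothness through the directional differentiability of $g$ and the graphical derivatives of maximal monotone mappings. Convergence is then deduced from the closedness of the algorithmic map.

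Descent methods for locally Lipschitz operators were later studied by Konnov (2006), Ng and Tan (2007), and Panicucci, Pappalardo and Passacantando (2009), using Clarke's calculus. In the concise account of Konnov (2018), one needs a formula for the generalized gradient of $g$, positivity of the generalized Jacobians of $F$, Lebourg's mean value theorem, and a subsequence argument for vanishing steps. Li, Meng and Yang (2022) compute subderivatives and limiting subgradients of gap functions. They obtain a linear rate for a D-gap method through the Kurdyka–Łojasiewicz inequality.

Alshahrani (2026) gives short proofs for a related method under additional assumptions. These require either a Lipschitz Jacobian or a regularization that makes $y$ a contraction, and the linear rates require the latter.

The usual estimate for $g$ shows that it decreases at a rate proportional to $\|d\|^2$. This alone gives no geometric decay, since $g$ need not be bounded by a multiple of $\|d\|^2$ (Alshahrani 2026, Remark 5.8). We retain a nonnegative term that the usual estimate discards, as in inequality (49) of Wynter (2001). With this term, the values of $g$ at two points can be compared directly.

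## 3 Nested monotonicity and the reduced cost operator

For an operator $T$ on a convex set $C$, the problem $\mathrm{VIP}(T,C)$ is to find $v\in C$ such that $\langle T(v),z-v\rangle\ge0$ for all $z\in C$. The operator is *strongly monotone* with modulus $m>0$ if

$$\langle T(v)-T(v'),v-v'\rangle\ge m\|v-v'\|^2\qquad\forall v,v'\in C.$$

In that case there is at most one solution, because adding the inequalities for two solutions makes the left side nonpositive.

The projection onto a nonempty closed convex set $C$ is nonexpansive. For $y\in C$, it is characterized by

$$y=\mathrm{Proj}_C(w)\iff\langle y-w,z-y\rangle\ge0\quad\forall z\in C. \tag{2}$$

We write $u$ for the flow of class $c$ and $x$ for that of class $b$. The cost operator is $t=(t_c,t_b)$, defined on $X=X_c\times X_b$.

**Assumption 3.1**

1. The sets $X_c\subset\mathbb R^{n_c}$ and $X_b\subset\mathbb R^{n_b}$ are nonempty, compact and convex.
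2. The costs $t_c$ and $t_b$ are Lipschitz in each of $u$ and $x$, uniformly in the other, with a common constant $M$.
3. The operators $t_c(\cdot,x)$, $x\in X_b$, are strongly monotone on $X_c$ with a common modulus $m_c>0$.

The next lemma is standard (see Cohen and Chaplais 1988). We prove it for completeness.

**Lemma 3.2** *Under Assumption 3.1, $\mathrm{VIP}(t_c(\cdot,x),X_c)$ has a unique solution $r(x)$ for each $x\in X_b$. The mappings $r$ and $F(x):=t_b(r(x),x)$ are Lipschitz.*

*Proof:* By (2), for any $\gamma>0$ the solutions are the fixed points of $u\mapsto\mathrm{Proj}_{X_c}(u-\gamma t_c(u,x))$. This mapping multiplies squared distances by at most $1-2\gamma m_c+\gamma^2M^2$. For small $\gamma$ it is a contraction, so it has exactly one fixed point.

Let $u=r(x)$ and $u'=r(x')$. Adding their variational inequalities gives $\langle t_c(u,x)-t_c(u',x'),u-u'\rangle\le0$. Hence

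$$
\begin{aligned}
m_c\|u-u'\|^2&\le\langle t_c(u,x)-t_c(u',x),u-u'\rangle\\
&\le\langle t_c(u',x')-t_c(u',x),u-u'\rangle\le M\|x-x'\|\,\|u-u'\|.
\end{aligned}
$$

Thus $r$ has Lipschitz constant $M/m_c$, and $F$ has Lipschitz constant $M(1+M/m_c)$. ∎

**Assumption 3.3** *The reduced operator $F$ is strongly monotone on $X_b$.*

Together with Assumption 3.1(3), this is the definition of strong nested monotonicity for two classes.

A variational inequality over a product is equivalent to the two variational inequalities for its blocks: vary one block at a time, or conversely add the two inequalities. Therefore

$$(u,x)\text{ solves }\mathrm{VIP}(t,X)\iff u=r(x)\text{ and }x\text{ solves }\mathrm{VIP}(F,X_b). \tag{3}$$

**Remark 3.4** Wynter (2001) also assumes that $t$ is $C^1$ and that the Jacobian of $t_c(\cdot,x)$ is symmetric, and computes $r(x)$ by minimizing a potential. This gives the same point. Indeed, fix $\bar u\in X_c$, put $u_\tau=\bar u+\tau(u-\bar u)$, and let $P(u)=\int_0^1\langle t_c(u_\tau,x),u-\bar u\rangle\,d\tau$. By symmetry, for $u\in X_c$,

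$$\nabla P(u)=\int_0^1\frac{d}{d\tau}\big[\tau\,t_c(u_\tau,x)\big]\,d\tau=t_c(u,x).$$

So $P$ is strongly convex on $X_c$, and its optimality condition is the inequality defining $r(x)$. Any other potential differs from $P$ by a constant on $X_c$. Smoothness and symmetry play no further role below.

## 4 A contraction property of the gap function

We first remove the matrix $G$ from the notation. Give $\mathbb R^{n_b}$ the scalar product $v^{T}Gw$ and replace $F$ by $G^{-1}F$. The numbers $\langle F(x),v\rangle$ are unchanged, so $\mathrm{VIP}(F,X_b)$ is the same problem. By equivalence of norms, $F$ is still strongly monotone and Lipschitz.

All class $b$ norms and projections now refer to this scalar product. Let $m$ be a modulus of strong monotonicity and $L$ a Lipschitz constant for $F$. Decreasing $m$ and increasing $L$ if necessary, we take $0<m<1\le L$.

The expression maximized in (1) becomes

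$$\langle F(x),x-z\rangle-\tfrac12\|x-z\|^2=\tfrac12\|F(x)\|^2-\tfrac12\|z-(x-F(x))\|^2 .$$

Thus $y(x)=\mathrm{Proj}_{X_b}(x-F(x))$. In particular, $y$ and $g$ are continuous.

**Theorem 4.1** *Let Assumptions 3.1 and 3.3 hold, let $x\in X_b$, and put $d=y(x)-x$. Then $g(x)\ge\frac12\|d\|^2$, and*

$$g(x+sd)\le(1-ms)\,g(x)\qquad\text{for }0<s\le m/L^2. \tag{4}$$

*Proof:* Write $y=y(x)$ and $p=F(x)+d$. By (2),

$$\langle p,z-y\rangle\ge0\qquad\forall z\in X_b. \tag{5}$$

In particular, $a:=\langle p,x-y\rangle\ge0$. Evaluating (1) at its maximizer gives

$$g(x)=-\langle F(x),d\rangle-\tfrac12\|d\|^2=a+\tfrac12\|d\|^2, \tag{6}$$

which proves the first assertion.

Let $x'=x+sd$, which is feasible since $s\le1$. For every $z\in X_b$,

$$
\begin{aligned}
\langle F(x'),x'-z\rangle-\tfrac12\|x'-z\|^2
&=\langle p,x'-z\rangle+\Big[\langle F(x')-p,x'-z\rangle-\tfrac12\|x'-z\|^2\Big]\\
&\le\langle p,x'-y\rangle+\tfrac12\|F(x')-p\|^2,
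\end{aligned}
$$

by (5) and the inequality $\langle v,w\rangle-\frac12\|w\|^2\le\frac12\|v\|^2$.

Now $x'-y=(1-s)(x-y)$ and $F(x')-p=\Delta-d$, where $\Delta=F(x')-F(x)$. Strong monotonicity gives $\langle\Delta,d\rangle\ge ms\|d\|^2$, and the Lipschitz property gives $\|\Delta\|\le Ls\|d\|$. Maximizing over $z$ and expanding $\|\Delta-d\|^2$, we obtain

$$g(x')\le(1-s)\,a+(1-2ms+L^2s^2)\,\tfrac12\|d\|^2 .$$

Both factors in parentheses are at most $1-ms$, because $m<1$ and $L^2s\le m$. Comparison with (6) proves (4). ∎

**Remark 4.2** In traffic terms, (5) says that $y$ is a least-cost assignment for the fixed arc costs $p$. The bound on $g(x')$ has two parts: the excess cost of $x'$ at these fixed costs, and half the squared distance between the fixed and the true costs. Moving towards $y$ reduces the first part by linearity and the second by strong monotonicity.

## 5 Convergence of the mixed descent method

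In the present notation, the algorithm of Wynter (2001) is as follows.

**Mixed descent method**

1. Choose a feasible pair $(u^0,x^0)$ and set $k=0$.
2. Solve the single-class problem for class $c$, and set $u^k=r(x^k)$.
3. Let $d^k=y(x^k)-x^k$. Set $x^{k+1}=x^k+s_kd^k$, where $s_k$ minimizes $g(x^k+sd^k)$.
4. Increase $k$ by one and return to step 2.

The line search may run over $s\in[0,1]$ or over all $s\ge0$ that keep the flow feasible. The proof covers both conventions and any choice among minimizers. We omit the stopping test, so that the sequence is infinite.

**Theorem 5.1** *Let Assumptions 3.1 and 3.3 hold, and let $G$ be any symmetric positive definite matrix. From any feasible starting point, the mixed descent method generates a well-defined, bounded sequence $\{(u^k,x^k)\}$. Every cluster point of $\{x^k\}$ solves $\mathrm{VIP}(F,X_b)$, and the whole sequence $\{(u^k,x^k)\}$ converges to the unique solution $(u^*,x^*)$ of $\mathrm{VIP}(t,X)$. Moreover,*

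$$0\le g(x^k)\le q^k g(x^0),\qquad q:=1-m^2/L^2<1. \tag{7}$$

*Proof:* Step 2 is well defined by Lemma 3.2, and step 3 minimizes a continuous function over a compact segment of $X_b$. The iterates remain in the compact set $X$.

The step $s=m/L^2$ is a candidate in every line search. Theorem 4.1 therefore gives $0\le g(x^{k+1})\le q\,g(x^k)$, which proves (7).

Let $x^*$ be a cluster point of $\{x^k\}$. By (7) and continuity, $g(x^*)=0$, so $y(x^*)=x^*$ by the first assertion of Theorem 4.1. At this point $p=F(x^*)$, and (5) states that $x^*$ solves $\mathrm{VIP}(F,X_b)$.

That problem has at most one solution. The bounded sequence $\{x^k\}$ thus has exactly one cluster point, and converges to it. Finally, $u^k=r(x^k)\to r(x^*)=:u^*$, and by (3) the limit pair is the unique solution of $\mathrm{VIP}(t,X)$. ∎

This proves Theorem 5.13 of Wynter (2001) in full. A rate for the flows follows from a standard error bound (compare Pang 1987), whose proof we include.

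**Corollary 5.2** *Under the assumptions of Theorem 5.1,*

$$\|x^k-x^*\|\le\frac{1+L}{m}\sqrt{2g(x^0)}\;q^{k/2},\qquad\|u^k-u^*\|=O(q^{k/2}).$$

*Proof:* Take $x=x^k$ and $z=x^*$ in (5), and add $\langle F(x^*),y-x^*\rangle\ge0$. This gives

$$\langle F(x^k)-F(x^*)+d^k,\;x^k-x^*+d^k\rangle\le0 .$$

Expanding yields $m\|x^k-x^*\|^2\le(1+L)\|x^k-x^*\|\,\|d^k\|$. Now use $\|d^k\|^2\le2g(x^k)$ and (7). The bound for $u^k$ follows because $r$ is Lipschitz. ∎

## 6 Conclusions

For two classes with compact convex feasible sets and Lipschitz, strongly nested monotone costs, the mixed descent method converges because each iteration multiplies the gap by at most a fixed factor below one. Theorem 4.1 proves this by comparing two values of the gap function, so the kinks of the equilibrium response never need to be examined. The argument places no restriction on the symmetric positive definite matrix $G$. The constants $m$ and $L$ enter only the analysis, and the algorithm does not need to know them.
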